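# A SHORT CONVERGENCE PROOF FOR A RESOLVENT METHOD FOR MIXED QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the contraction inequality and the cluster point theorem of Bnouhachem, Noor, Massaq and Zhaohan for mixed quasi variational inequalities. The operator is continuous, the bifunction is skew-symmetric, a solution exists, and, for the cluster point theorem, the step sizes are bounded away from zero. Two hypotheses are taken in the form in which the original proof uses them: the resolvent is the implicit one, defined everywhere, and pseudomonotonicity is relative to the bifunction. Examples on the real line show that both theorems are false if either printed definition is used instead.

2010 *Mathematics Subject Classification*: 49J40, 47H05.

*Key words and phrases*: Mixed quasi variational inequalities, skew-symmetric bifunction, implicit resolvent, prediction-correction method.

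## 1. INTRODUCTION

Variational inequalities, which go back to Stampacchia [12], provide a common model for equilibrium, contact and optimization problems. The mixed quasi variational inequality adds a nonsmooth term that depends on the unknown solution. Numerical methods for it use resolvents where methods for the classical problem use projections.

Projection and contraction methods for the classical problem were developed by He [6], and a two-stage prediction-correction method was given by Fu [4]. Resolvent methods for the mixed quasi problem appear in [1, 2, 9]. We are concerned with the method of Bnouhachem, Noor, Massaq and Zhaohan [2]. Their main results are a contraction inequality [2, Theorem 3.1] and the statement that cluster points of the first predictors are solutions when the step sizes are bounded away from zero [2, Theorem 3.2]. Their proof rests on a fixed-point characterization of solutions, firm nonexpansiveness of the resolvent, a comparison of residuals at different step sizes quoted from [9], and continuity of the residual. We know of no other proof of these theorems.

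In this paper, we replace all of these tools by one consequence of skew-symmetry. We use it to compare the second predictor with three points: the first predictor, a solution, and one auxiliary resolvent value. The constant and the parameter ranges are those of [2], and the proofs quote no external result.

The ingredients have clear precedents. The two estimates behind the contraction inequality are (3.13) and (3.18) of [2], obtained here more directly. The correction step is a projection onto a separating half-space, as in Solodov and Svaiter [11]. General treatments of this principle for monotone inclusions are given by Giselsson [5] and Combettes [3], although our operator need not be monotone. The operator $A$ below is the diagonal subdifferential studied by Iusem [7], and the limit argument is Minty's device [8].

The statements in [2] need a correction. Inequalities (2.3) and (3.16) there are essential to the proof, but they do not follow from the printed definitions of the resolvent and of pseudomonotonicity. We take these two inequalities as hypotheses. Examples 3.1 and 3.2 show that no proof can work from the printed definitions.

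## 2. PRELIMINARIES

Let $H$ be a finite-dimensional real Hilbert space, and let $T\colon H\to H$ and $\varphi\colon H\times H\to\mathbb R\cup\{+\infty\}$. We seek $u\in H$ such that $\varphi(u,u)$ is finite and

$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\qquad\forall\,v\in H.\tag{2.1}$$

The solution set is denoted by $S^*$.

**Definition 2.1.** The bifunction $\varphi$ is *skew-symmetric* if

$$\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v),\qquad\forall\,u,v\in H.$$

**Definition 2.2.** We write $a\in A(u)$ if $\varphi(u,u)$ is finite and

$$\varphi(v,u)-\varphi(u,u)\ge\langle a,v-u\rangle,\qquad\forall\,v\in H.$$

For $\rho>0$, the *implicit resolvent* is defined by

$$p=J_\rho[w]\iff w-p\in\rho A(p).\tag{2.2}$$

By definition, $u\in S^*$ if and only if $-Tu\in A(u)$. Written out, (2.2) reads

$$\langle p-w,v-p\rangle+\rho\varphi(v,p)-\rho\varphi(p,p)\ge0,\qquad\forall\,v\in H,$$

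which is inequality (2.3) of [2].

Our standing assumptions are the following.

- **(A1)** $T$ is continuous, $\varphi$ is skew-symmetric, and $S^*\ne\emptyset$.
- **(A2)** $J_\rho[w]$ exists for all $\rho>0$ and $w\in H$.
- **(A3)** For all $u^*\in S^*$ and $v\in H$,
$$\langle Tv,v-u^*\rangle+\varphi(v,u^*)-\varphi(u^*,u^*)\ge0.$$

**Remark 2.1.** Assumption (A1) is made in [2]. Assumption (A2) is the assertion in [2] that its inequality (2.3) holds at every point. If $\varphi(v,u)=f(v)$ with $f$ proper, convex and lower semicontinuous, then (A2) holds and $J_\rho$ is the proximal map of $\rho f$.

Assumption (A3) is inequality (3.16) of [2], and we use it only where that paper does, at the second predictor. It holds in each of the following cases:

- $T$ is monotone.
- $T$ is pseudomonotone and $\varphi(\cdot,u)$ is the indicator function of a fixed closed convex set.
- $T$ is pseudomonotone relative to $\varphi$, meaning that the inequality in (2.1), for any given pair $u,v$, implies the same inequality with $Tv$ in place of $Tu$. See, for example, [10] for this notion when $\varphi(v,u)=f(v)$.

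**Lemma 2.1.** *Let $a\in A(u)$. Then*

$$\langle a-b,u-v\rangle\ge0\quad\text{whenever }b\in A(v),\tag{2.3}$$

$$\langle a+Tu,u-u^*\rangle\ge0\quad\text{whenever }u^*\in S^*.\tag{2.4}$$

*Proof.* If $\varphi(v,v)$ is finite, then skew-symmetry and $a\in A(u)$ give

$$\varphi(u,v)-\varphi(v,v)\le\varphi(u,u)-\varphi(v,u)\le\langle a,u-v\rangle.$$

The left side is at least $\langle b,u-v\rangle$ when $b\in A(v)$. By (A3), it is at least $-\langle Tu,u-v\rangle$ when $v\in S^*$. □

In particular, two points $p,p'$ satisfying (2.2) obey $-\|p-p'\|^2\ge0$, so $J_\rho$ is single-valued.

## 3. MAIN RESULTS

We first recall the method of [2], with the resolvent (2.2). Put $r(u)=u-J_1[u-Tu]$.

**Algorithm 3.1**

Step 1. Fix $u^0\in H$, $\epsilon\ge0$, $\mu\in(0,\sqrt2)$, $\nu>1$, $\tau\in(0,1)$ and $0<\eta_1<\tau<\eta_2<\nu$. Set $\rho_0=1$ and $k=0$.

Step 2. Compute

$$\tilde u^k=J_{\rho_k}[u^k-\rho_kTu^k],\qquad\bar u^k=J_{\rho_k}[\tilde u^k-\rho_kT\tilde u^k].\tag{3.1}$$

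Stop if $\|r(u^k)\|\le\epsilon$ or $\|r(\tilde u^k)\|\le\epsilon$.

Step 3. Put

$$R_k=\rho_k\big[\langle\tilde u^k-\bar u^k,Tu^k-T\tilde u^k\rangle-\langle u^k-\bar u^k,T\tilde u^k-T\bar u^k\rangle\big].$$

Accept $\rho_k$ if

$$r_1:=\frac{|R_k|}{\|\tilde u^k-\bar u^k\|^2}\le\mu^2,\qquad r_2:=\frac{\rho_k\|T\tilde u^k-T\bar u^k\|}{\|\tilde u^k-\bar u^k\|}\le\nu.\tag{3.2}$$

Otherwise multiply $\rho_k$ by $0.8/\max(r_1,1)$ and repeat Step 2.

Step 4. Set $u^{k+1}=u^k-\alpha_kd^k$, where

$$d^k=\tilde u^k-\bar u^k-\rho_k(T\tilde u^k-T\bar u^k),\qquad\alpha_k=\frac{\langle u^k-\bar u^k,d^k\rangle}{\|d^k\|^2}.$$

Step 5. Set $\rho_{k+1}=\rho_k$ if $\eta_1<r_2<\eta_2$, and $\rho_{k+1}=\rho_k\tau/r_2$ otherwise. Increase $k$ and go to Step 2.

If $\tilde u^k=\bar u^k$, then $-T\tilde u^k\in A(\tilde u^k)$, so $r(\tilde u^k)=0$ and the method stops at a solution. Hence $\tilde u^k\ne\bar u^k$ in Steps 3 and 4. The proofs below apply to any positive step sizes satisfying (3.2), however they are found.

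**Theorem 3.1.** *Assume* (A1)–(A3), *and let $u^*\in S^*$. Whenever Algorithm 3.1 reaches Step 4, we have $d^k\neq0$ and*

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\frac{(2-\mu^2)^2}{(1+\nu)^2}\|\tilde u^k-\bar u^k\|^2.\tag{3.3}$$

*In particular, $\{u^k\}$ is bounded.*

*Proof.* Write $x,y,z$ for $u^k,\tilde u^k,\bar u^k$, put $e=y-z$, and drop the index $k$. By (2.2), the equations (3.1) say that

$$a:=\frac{x-y}{\rho}-Tx\in A(y),\qquad b:=\frac e\rho-Ty\in A(z).\tag{3.4}$$

Since $\rho(a-b)=(x-z)-2e-\rho(Tx-Ty)$, we have

$$\langle x-z,d\rangle=2\|e\|^2+\rho\langle a-b,e\rangle+R\ge(2-\mu^2)\|e\|^2>0,\tag{3.5}$$

by (2.3) and (3.2). Thus $d\ne0$ and $\alpha>0$.

Since $d=\rho(b+Tz)$, inequality (2.4) gives $\langle x-u^*,d\rangle\ge\langle x-z,d\rangle=\alpha\|d\|^2$. Therefore

$$\|x-\alpha d-u^*\|^2\le\|x-u^*\|^2-\alpha^2\|d\|^2=\|x-u^*\|^2-\frac{\langle x-z,d\rangle^2}{\|d\|^2}.\tag{3.6}$$

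Now insert (3.5) and the bound $\|d\|\le(1+\nu)\|e\|$ from (3.2). □

**Theorem 3.2.** *Assume* (A1)–(A3). *If Algorithm 3.1 generates an infinite sequence and $\inf_k\rho_k>0$, then every cluster point of $\{\tilde u^k\}$ solves* (2.1).

*Proof.* Summing (3.3) shows that $\tilde u^k-\bar u^k\to0$. Let $\tilde u^k\to p$ along a subsequence. Along it, $\bar u^k\to p$, and the vectors $b^k\in A(\bar u^k)$ of (3.4) tend to $-Tp$.

Put $q=J_1[p-Tp]$, so that $p-Tp-q\in A(q)$. By (2.3),

$$0\le\langle b^k-(p-Tp-q),\,\bar u^k-q\rangle\longrightarrow-\|p-q\|^2.$$

Hence $q=p$ and $-Tp\in A(p)$, that is, $p\in S^*$. □

This completes the proof of both theorems. The remarks and examples that follow concern their scope.

**Remark 3.1.** The second method of [2] uses the update $u^{k+1}=u^k-\gamma\alpha_kd^k$. For fixed $\gamma\in(0,2)$, the subtracted terms in (3.6) and (3.3) are multiplied by $\gamma(2-\gamma)$, and the proof of Theorem 3.2 is unchanged. The optimal step length proposed in [2] is

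$$\frac{\|\alpha_kd^k\|^2+\alpha_k\langle u^k-\bar u^k,d^k\rangle}{2\|\alpha_kd^k\|^2},$$

which equals $1$ by the definition of $\alpha_k$. With that choice, the two methods coincide.

**Remark 3.2.** The proof in [2] asserts in passing that $\{\tilde u^k\}$ is bounded. This is not part of either theorem, and we claim it only when $\sup_k\rho_k<\infty$. Indeed, (2.3) applied to $a\in A(y)$ and $-Tu^*\in A(u^*)$ gives

$$\|\tilde u^k-u^*\|\le\|u^k-u^*\|+\rho_k\|Tu^k-Tu^*\|,$$

and the right side is then bounded. So cluster points exist in that case.

We now show that both theorems fail under the printed definitions of [2]. In the examples, $H=\mathbb R$ and

$$\mu^2=\tfrac{15}8,\quad\nu=2,\quad\tau=\tfrac12,\quad\eta_1=\tfrac14,\quad\eta_2=1,\quad\epsilon<1.$$

On the real line, Step 4 reduces to $u^{k+1}=\bar u^k$ whenever $d^k\ne0$.

**Example 3.1** (the resolvent). In [2], the predictors are written with $(I+\rho\,\partial\varphi(\cdot,u^k))^{-1}$, in which the second argument is frozen at $u^k$. This map equals $J_\rho$ when $\varphi(v,u)=f(v)$, but not in general. Take

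$$Tu=\tfrac12u,\qquad\varphi(v,u)=\tfrac56uv.$$

Then $T$ is strongly monotone, (A1)–(A3) hold, and $S^*=\{0\}$. For $\rho=1$, the frozen resolvent is $w\mapsto w-\frac56u^k$. Starting from $u^0=3$, it gives

$$\tilde u^0=-1,\qquad\bar u^0=-3,\qquad r_1=r_2=\tfrac12,\qquad d^0=1.$$

The step is accepted, $\rho_1=1$, and $u^1=-3$. By symmetry, $\rho_k=1$, $u^k=3(-1)^k$ and $\tilde u^k=-(-1)^k$ for all $k$. The residuals exceed $1$ in modulus, so the method never stops. Thus (3.3) fails, and the cluster points $\pm1$ are not solutions.

**Example 3.2** (pseudomonotonicity). The printed assumption in [2] is that $\langle Tu,v-u\rangle\ge0$ implies $\langle Tv,v-u\rangle\ge0$. Every positive function on $\mathbb R$ has this property. Let $F$ be the odd continuous function with

$$F(s)=\begin{cases}-2s,&0\le s\le1,\\3s-5,&1\le s\le3,\\4,&s\ge3.\end{cases}$$

Take $T=F+5\ge1$ and $\varphi(v,u)=-5v$. Then (A1), (A2) and the printed assumption hold. Both resolvents equal $w\mapsto w+5\rho$, and $S^*=F^{-1}(0)=\{0,\pm\frac53\}$. Starting from $u^0=1$, we find

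$$\tilde u^0=3,\qquad\bar u^0=-1,\qquad r_1=\frac{|4\cdot(-6)-2\cdot2|}{16}=\tfrac74,\qquad r_2=\tfrac12,\qquad d^0=2.$$

The step is accepted, $\rho_1=1$, and $u^1=-1$. Since $F$ is odd, $\rho_k=1$, $u^k=(-1)^k$ and $\tilde u^k=3(-1)^k$ for all $k$. Here $r=F$, so the method never stops. Thus (3.3) fails for $u^*=0$, and the cluster points $\pm3$ are not solutions.

**Remark 3.3.** Theorems 3.1 and 3.2 concern the iterates actually generated. They do not assert that the line search terminates. That is a separate claim [2, Lemma 3.1], and it can fail even under (A1)–(A3).

To see this, let $\varphi(\cdot,u)$ be the indicator function of $[0,\infty)$, and let

$$Ts=\min(s/2,0)+\max(s-1,0)-1.$$

Then $T$ is monotone and $S^*=\{2\}$. From $u^0=-6$, every $\rho\in(0,1]$ gives $\tilde u^0=0$, $\bar u^0=\rho$ and $r_1=3>\mu^2$. The residuals $r(u^0)=-6$ and $r(\tilde u^0)=-1$ do not trigger a stop, and no step is accepted.

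## 4. CONCLUSIONS

Under (A1)–(A3), the contraction inequality of [2] follows from two applications of Lemma 2.1. When the step sizes are bounded away from zero, a third application gives the cluster point theorem. The argument needs no comparison or continuity of residuals and no nonexpansiveness estimate. It also covers the relaxed method for any fixed relaxation parameter in $(0,2)$. The examples show that neither the implicit resolvent nor (A3) can be replaced by the corresponding printed definition in [2].

## REFERENCES

[1] F. Benssi, A. Bnouhachem, A. Ou-yassine and M. A. Noor: *A descent resolvent method for mixed quasi variational inequalities*, Appl. Math. Inf. Sci., **10**(2016), No. 3, Article 11.

[2] A. Bnouhachem, M. A. Noor, A. Massaq and S. Zhaohan: *Some iterative algorithms for solving mixed variational inequalities*, J. Adv. Math. Stud., **5**(2012), No. 2, 1-12.

[3] P. L. Combettes: *The geometry of monotone operator splitting methods*, arXiv:2310.08443.

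[4] X. Fu: *A two-stage prediction-correction method for solving monotone variational inequalities*, J. Comput. Appl. Math., **214**(2008), 345-355.

[5] P. Giselsson: *Nonlinear forward-backward splitting with projection correction*, arXiv:1908.07449.

[6] B. S. He: *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim., **35**(1997), 69-76.

[7] A. N. Iusem: *On the maximal monotonicity of diagonal subdifferential operators*, J. Convex Anal., **18**(2011), No. 2, 489-503.

[8] G. J. Minty: *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29**(1962), 341-346.

[9] M. A. Noor and A. Bnouhachem: *Self-adaptive methods for mixed quasi variational inequalities*, J. Math. Anal. Appl., **312**(2005), 514-526.

[10] C. E. Nwakpa, A. E. Ofem, K. O. Okorie, C. Izuchukwu and C. C. Okeke: *Proximal and contraction method with relaxed inertial and correction terms for solving mixed variational inequality problems*, arXiv:2511.18652.

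[11] M. V. Solodov and B. F. Svaiter: *A hybrid projection-proximal point algorithm*, J. Convex Anal., **6**(1999), 59-70.

[12] G. Stampacchia: *Formes bilinéaires coercitives sur les ensembles convexes*, C. R. Acad. Sci. Paris, **258**(1964), 4413-4416.
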